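# Once Burned: A Short Proof of the Hot Stove Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Kazinnik, Leonello and Panetti show that Q-learning investors in a fund with default risk almost surely end up redeeming forever. Their setting has a constant positive learning rate, geometrically decaying exploration, positive initial Q-values, and updating of the chosen action only. This note proves their theorem in full from a single one-period inequality. A bounded exponential function of the Q-value for staying at least doubles in expectation whenever an investor stays greedily. Summing over episodes shows that the expected number of stays is finite, given the initial Q-values. The proof needs no runs of defaults, no last exploration date, and no absorption argument.

**Keywords:** Q-learning; hot stove effect; financial stability; drift inequality.
**JEL classifications:** C73, D83, G23.

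## I. Introduction

An algorithm that learns only from its own choices can abandon a profitable action after bad luck and never discover the mistake. Anand et al. (2026) show how severe this is in a mutual fund redemption game. Their central formal result, Proposition 2 of that paper, says that any positive default probability eventually drives all Q-learning investors to redeem permanently. It assumes a constant learning rate and geometrically decaying exploration, and it applies even where staying is the dominant action.

Their proof bounds the Q-values and then takes five steps. It computes how many consecutive defaults reverse the ranking of the two actions. It shows that redemption is absorbing under greedy play. It shows that exploration has a last date. It divides the stays after that date into independent blocks and finds a block made up entirely of defaults. Finally, it extends the argument from one investor to many.

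I keep their bounds on the Q-values and replace the five steps with one inequality. Consider the index $X=e^{-kQ}$, where $Q$ is the Q-value for staying. For a suitable $k$, every greedy stay at least doubles $X$ in expectation. The index is bounded away from zero and never exceeds one, and only exploration can offset its upward drift. Hence the expected number of stays is finite.

The calculation concerns one episode at a time, so there is no need to establish the independence of defaults sampled at endogenous dates. It holds whatever the other investors do. It also gives, for any exploration schedule, an explicit bound on the expected number of stays in terms of the initial Q-values and the total amount of exploration.

**Outline.** Section II discusses earlier work and Section III sets out the model. Section IV states the results, and Section V concludes. Appendix A contains the complete proofs.

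## II. Related Literature

The closest work is Anand et al. (2026), who build on the redemption game of Chen et al. (2010). The model, the lock-in theorem, and the bounds in (A1) below are theirs. Theirs is the only earlier proof of this theorem that I know of. Their other results on Q-learning remove default risk or change the updating rule, and I do not treat them here.

The mechanism belongs to an older literature on adaptive learning. Denrell and March (2001) named the hot stove effect, and Denrell (2024) extends it to learners who sample a disappointing action less often without abandoning it. Sarin and Vahid (1999) obtain convergence to the maxmin action for a myopic learner who revises only the assessment of the chosen action. That result is a direct forerunner of the lock-in theorem. Vostroknutov (2012) shows that the weights placed on past payoffs determine whether the maxmin action or the action with the highest mean prevails. Haupt and Narayanan (2022) find risk aversion among actions with equal means for $\varepsilon$-greedy learners who use sample averages.

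The technique is also classical. Summing a one-step drift inequality goes back at least to Foster (1953), and exponential test functions are standard in drift analysis (Hajek, 1982). The contribution here is a test function that reduces the lock-in theorem to one such inequality. No result from these papers is used in the proofs.

## III. Theoretical Framework

### A. The redemption game

The model is that of Anand et al. (2026). A fund has $N$ shareholders, of whom $A\le N/(1+\lambda)$ are active, where $\lambda>0$ measures illiquidity. In each episode $t=0,1,\dots$, every active investor either redeems ($a_R$) or stays ($a_S$). When $W_t$ investors redeem, the rewards are

$$
\pi_t(a_R)=R_1,\qquad \pi_t(a_S)=Z_t\,R\,R_1\,\frac{N-W_t(1+\lambda)}{N-W_t}. \tag{1}
$$

Here $R_1\ge1$, $R>0$, and $Z_t\in\{0,1\}$. Given the past, the current fundamental $\theta_t\in[0,1]$, and the current signals and choices, the fund defaults ($Z_t=0$) with probability $1-\theta_t$. Since $W_t\le A$, the fraction in (1) lies in $[0,1]$. Staying therefore pays between $0$ and $RR_1$, and pays $0$ in a default.

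### B. Q-learning

Each investor observes a state $s_t$ from a finite set and keeps a Q-value for every state and action. With probability $\varepsilon_t$ she *explores*, choosing her action by a fair coin. The exploration draws and coins are fresh and independent in every episode. Otherwise she is *greedy* and takes an action with the highest Q-value in her current state, breaking ties in any way. Having chosen $a_t$, she sets

$$
Q_{t+1}(s_t,a_t)=(1-\alpha)\,Q_t(s_t,a_t)+\alpha\,\pi_t(a_t) \tag{2}
$$

and leaves all other entries unchanged.

**Assumption 1:** *The learning rate satisfies $\alpha\in(0,1]$. Initial Q-values are nonnegative, and those for redeeming are positive.*

The original proof needs $\alpha$ and the initial redeem value to be positive as well, and uniform draws from the unit interval meet the condition on initial values almost surely. I treat the initial values as given. If they are drawn at random, all expectations below are conditional on them, while the almost sure conclusions hold unconditionally.

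Let $\mathcal F_t$ be an investor's information just before her reward arrives in episode $t$. It consists of her states, random draws and actions up to and including $t$, and her earlier rewards. A state $s$ is *risky* for her if there is a number $\theta\in[0,1)$ such that, for every $t$,

$$
\Pr(Z_t=0\mid\mathcal F_t)\ \ge\ 1-\theta\qquad\text{whenever } s_t=s. \tag{3}
$$

When the state is the fundamental itself, as in the original theorem, every state $\theta<1$ is risky and (3) holds with equality. The definition also covers discretized or noisy signals of a uniform fundamental, with the fundamental and noise drawn i.i.d. across episodes. There, any state of positive probability satisfies (3) with $\theta=\mathbb E[\theta_t\mid s_t=s]<1$.

## IV. Results

Fix an investor and a risky state, drop the state from the notation, and put

$$
r=\min\{Q_0(a_R),R_1\}>0,\qquad M=\max\{Q_0(a_S),RR_1\}. \tag{4}
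$$

### A. Hot stove effect

A greedy investor stays only when she values staying at $r$ or more. A default then lowers that value by at least $\alpha r$. Now think of $e^{-kQ_t(a_S)}$ as the disutility of an observer with constant absolute risk aversion $k$. If $k$ is large, the chance of this fixed loss outweighs any possible gain, so each greedy stay raises the observer's expected disutility. Because the disutility is bounded, greedy stays cannot go on indefinitely. Proposition 1 is the resulting statement.

**Proposition 1:** *Let Assumption 1 hold and let $\varepsilon_t=\beta^t$ with $\beta\in(0,1)$. Then each investor's expected number of stays in risky states is finite. Almost surely, there is a finite date after which every investor redeems whenever her state is risky. In particular, at any fixed fundamental $\theta<1$, all active investors almost surely redeem in every episode from some date on.*

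This contains Proposition 2 of Anand et al. (2026). It allows any number of investors, any tie-breaking rule, and a default probability as small as one likes. It imposes no relation between $\alpha$ and $\beta$.

### B. Other exploration schedules

The proof uses the form of $\varepsilon_t$ only at its end. It therefore also describes what happens under other schedules.

**Proposition 2:** *Let Assumption 1 hold, fix the fundamental at $\theta<1$, and let investors observe it. Let $\varepsilon_t\in[0,1]$ be any deterministic sequence. The number $S_T$ of episodes $t<T$ in which a given investor stays satisfies*

$$
\frac12\sum_{t<T}\varepsilon_t\ \le\ \mathbb E[S_T]\ \le\ C\Big(1+\sum_{t<T}\varepsilon_t\Big),
\qquad C=1+\Big(\frac{2}{1-\theta}\Big)^{M/(\alpha r)}. \tag{5}
$$

*She eventually redeems forever with probability one if $\sum_t\varepsilon_t<\infty$, and with probability zero otherwise. If $\varepsilon_t\to0$, then $\mathbb E[S_T]/T\to0$.*

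Slowly vanishing exploration can thus prevent permanent lock-in, but the expected share of episodes spent staying still tends to zero. The constant $C$ is not optimized and is typically very large. The bound describes the long run and should not be read as a prediction for a simulation of given length.

## V. Conclusions

With a constant learning rate and updating of the chosen action only, the hot stove effect can be seen in a single episode. Each greedy stay risks a fall of fixed size in a bounded Q-value, and an exponential index turns that risk into a drift. When total exploration is finite, adding up the drift proves that investors eventually redeem forever.

## Appendix A

**Proof of Proposition 1.** Fix an investor and a risky state $s$, with $\theta$ as in (3) and $r,M$ as in (4). Each update averages an old value with a reward, so for all $t$,

$$
Q_t(a_R)\ge r,\qquad 0\le Q_t(a_S)\le M. \tag{A1}
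$$

Choose $k>0$ with $(1-\theta)e^{k\alpha r}=2$, and set

$$
X_t=e^{-kQ_t(a_S)}\in[c,1],\qquad c=e^{-kM}.
$$

Let $G_t\in\mathcal F_t$ be the event that she stays greedily in state $s$ in episode $t$. On $G_t$ we have $Q_t(a_S)\ge Q_t(a_R)\ge r$, so a default multiplies $X_t$ by $e^{k\alpha Q_t(a_S)}\ge e^{k\alpha r}$. Without a default, $X_{t+1}$ is still positive. Hence, by (3),

$$
\mathbb E[X_{t+1}\mid\mathcal F_t]\ \ge\ (1-\theta)e^{k\alpha r}X_t\ =\ 2X_t\ \ge\ X_t+c\qquad\text{on }G_t .
$$

Outside $G_t$, the index can change only if she explores. This has probability $\varepsilon_t$ and lowers the index by at most $1$. Therefore

$$
\mathbb E[X_{t+1}]-\mathbb E[X_t]\ \ge\ c\Pr(G_t)-\varepsilon_t .
$$

Summed over $t<T$, the left side is at most $1$, so $c\sum_{t<T}\Pr(G_t)\le1+\sum_{t<T}\varepsilon_t$. Every stay is greedy or exploratory. The number $S_T$ of her stays in state $s$ before $T$ thus satisfies

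$$
\mathbb E[S_T]\ \le\ \sum_{t<T}\big(\Pr(G_t)+\varepsilon_t\big)\ \le\ \Big(1+\frac1c\Big)\Big(1+\sum_{t<T}\varepsilon_t\Big). \tag{A2}
$$

Let $T\to\infty$. Since $\sum_t\beta^t<\infty$, her total number of stays in state $s$ has finite mean and is therefore almost surely finite. There are finitely many investors and states, so almost surely there is a date after which nobody stays in a risky state. □

**Proof of Proposition 2.** The derivation of (A2) holds for any schedule, and $1+1/c=C$. This gives the upper bound in (5), lock-in when $\sum_t\varepsilon_t<\infty$, and $\mathbb E[S_T]/T\to0$ when $\varepsilon_t\to0$.

The events that she explores in episode $t$ and her coin selects $a_S$ are independent, with probabilities $\varepsilon_t/2$. This gives the lower bound in (5). If $\sum_t\varepsilon_t=\infty$, then for every $T$ the probability that she never stays from $T$ on is at most $\prod_{t\ge T}(1-\varepsilon_t/2)=0$. A union over $T$ shows that lock-in has probability zero. □
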